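\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\clip}{\mathfrak{c}}

\title{\Large\bf A short proof of the non-convergence of \\ stochastic gradient descent for deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

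\maketitle

\begin{abstract}
\noindent
Cheridito, Jentzen, and Rossmannek have shown that stochastic gradient descent cannot train a very deep and narrow ReLU network unless it is restarted a large number of times.
We prove their quantitative theorem, with the same constants, in two paragraphs.
The proof keeps their mechanism, a layer all of whose parameters are negative, but it needs no auxiliary results, and its only analytic estimate is $1+x \leq e^x$.
An example shows that the underlying bound can be attained.
We also give a short proof of the accompanying convergence statement, without the Lipschitz assumption on the target function.
\end{abstract}


\section{Introduction}

Stochastic gradient descent (SGD) is the standard tool for fitting deep neural networks (DNNs) to data.
Since the objective is not convex, the outcome depends on the starting point, and a common remedy is to run several randomly initialized trajectories and keep the best iterate.
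This raises the question of how many trajectories a given architecture requires.

It is known that enough of them lead to convergence; see \cite{BJK,JW} for error bounds.
On the other hand, a deep and narrow ReLU network is likely to compute a constant function at initialization, and gradient steps do not repair this; see \cite{LSK,LSSK,RR}.
Cheridito, Jentzen, and Rossmannek \cite{CJR} turned this phenomenon into explicit conditions on the depth, the width, and the number of trajectories under which the true risk stays away from zero.
Later work has established non-convergence to the optimal risk for larger classes of optimizers, including Adam; see \cite{JR,DHJ,DJR}.

The purpose of this paper is to give a simpler proof of the main result of \cite{CJR}, which is Theorem~5.3 there and Theorem~\ref{thm_main} here.
We first describe what it says in a concrete situation.

For $d \in \N = \{1,2,\dots\}$, let $A_d$ consist of all architectures $a = (a_0,\dots,a_D) \in \N^{D+1}$, $D \in \N$, with $a_0 = d$ and $a_D = 1$.
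We write $a \to \infty$ for $\min\{D,a_1,\dots,a_{D-1}\} \to \infty$.
A network with architecture $a$ is a list $\theta$ of layers $(w_j,b_j) \in \R^{a_j \times a_{j-1}} \times \R^{a_j}$, $1 \leq j \leq D$, which we view as a vector with $\cP(a) = \sum_{j=1}^D a_j(a_{j-1}+1)$ entries.
Its realization $\cR_a^\theta \colon \R^d \to \R$ is defined by
\begin{equation}
\label{eq_net}
h_0 = x, \qquad h_j = \rho(w_j h_{j-1} + b_j) \quad (1 \leq j < D), \qquad \cR_a^\theta(x) = w_D h_{D-1} + b_D,
\end{equation}
where $\rho(y) = \max\{y,0\}$ acts entrywise.
The data are maps $(X_j^{n,t},Y_j^{n,t}) \colon \Omega \to [0,1]^d \times [0,1]$, $j,n,t \in \N_0$, on a probability space $(\Omega,\mathcal{F},\Pm)$, and those with $n = t = 0$ are i.i.d.\ random variables.
Put $(X,Y) = (X_0^{0,0},Y_0^{0,0})$, and let the target $\cE \colon [0,1]^d \to [0,1]$ be a measurable function with $\cE(X) = \E[Y|X]$ a.s.
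With the read-out map $\clip(y) = \max\{0,\min\{y,1\}\}$, the empirical risks for batch size $M$ and the true risk are
\begin{equation}
\label{eq_risks}
\cL_{a,M}^{n,t}(\theta) = \frac{1}{M} \sum_{j=1}^M \big| \clip(\cR_a^\theta(X_j^{n,t})) - Y_j^{n,t} \big|^2,
\qquad
\fL_a(\theta) = \int \big| \clip(\cR_a^\theta(x)) - \cE(x) \big| \, \Pm_X(dx).
\end{equation}
The $n$-th SGD trajectory consists of random variables with
$\Theta_{a,M}^{n,t} = \Theta_{a,M}^{n,t-1} - \gamma_t \cG_{a,M}^{n,t}(\Theta_{a,M}^{n,t-1})$, $t \in \N$.
Here $\gamma_t \in \R$ and, as in \cite[Setting 5.2]{CJR}, each component of $\cG_{a,M}^{n,t}$ equals the corresponding partial derivative of $\cL_{a,M}^{n,t}$ wherever that derivative exists.

\begin{theorem}
\label{thm_intro}
Let $c \geq 2$.
For all $a \in A_d$ and $M \in \N$, let $\Theta_{a,M}^{n,0}$, $n \in \N$, be independent and uniform on $K_a = [-c,c]^{\cP(a)}$.
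Among the iterates $\Theta_{a,M}^{n,t} \in K_a$ with $1 \leq n \leq N$ and $0 \leq t \leq T$, let $\Phi_{a,M,N,T}$ be a measurably selected minimizer of $\cL_{a,M}^{0,0}$, and put $\cV_{a,M,N,T} = \E[\min\{\fL_a(\Phi_{a,M,N,T}),1\}]$.
Then
\begin{equation}
\label{eq_conv}
\limsup_{a \to \infty} \; \limsup_{\min\{M,N\} \to \infty} \; \sup_{T \in \N_0} \cV_{a,M,N,T} = 0.
\end{equation}
However, unless $\cE(X)$ is a.s.\ constant,
\begin{equation}
\label{eq_nonconv}
\inf_{N \in \N} \; \limsup_{a \to \infty} \; \inf_{M \in \N,\, T \in \N_0} \cV_{a,M,N,T} > 0.
\end{equation}
\end{theorem}

This is \cite[Theorem 1.1]{CJR}, except that $\cE$ is no longer required to be Lipschitz continuous.
Statement \eqref{eq_nonconv} is a consequence of the main result.
Statement \eqref{eq_conv} is independent of it and is quoted in \cite{CJR} from the error analysis in \cite{JW}.
We prove it by a compactness argument, which is much shorter but gives no rate.

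The idea behind the main result is not ours.
Like \cite{CJR}, we consider the event that every trajectory starts with a layer whose parameters are all negative, and we use that SGD never moves such a layer.
Such layers already appear in \cite[Section 3]{LSSK}, and the geometric bound on the probability of having none is also derived, for one symmetric initialization, in \cite[Section 3]{RR}.
What we simplify is the route from this idea to the theorem.
In \cite{CJR}, it leads through five lemmas and a proposition, which include an exact product formula for the probability of the event and a monotonicity analysis of two auxiliary functions.
We argue directly and estimate the \emph{odds} that an initialization has no negative layer.
The two hypotheses of the theorem then take one line each: the condition on the depth bounds these odds, and the condition on the number of trajectories bounds their sum.

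Section~\ref{sec_setting} fixes the general framework.
Section~\ref{sec_main} contains the main result with its complete proof, the deduction of \eqref{eq_nonconv}, and an example of equality.
Section~\ref{sec_conv}, which is not needed for any of this, proves \eqref{eq_conv}.


\section{Mathematical framework for the SGD method}
\label{sec_setting}

In this section, we list the assumptions of the main result.
We fix one architecture and allow an arbitrary continuous read-out map, arbitrary empirical risks that see a network only through its realization, and an arbitrary rule $\mathbf{k}$ for choosing the output among the iterates.
The formulation is modeled on \cite[Setting 2.1]{CJR}.

\begin{setting}
\label{setting}
Let $d,N \in \N$, $p \in (0,1)$, $\clip \in C(\R,\R)$, $(\gamma_t)_{t \in \N} \subseteq \R$, and $a = (a_0,\dots,a_D) \in A_d$ with $D \geq 3$.
Let $X$ be a random variable on $(\Omega,\mathcal{F},\Pm)$ with values in a cube $[u,v]^d$, let $\cE \colon [u,v]^d \to \R$ be bounded and measurable, define $\fL_a$ by \eqref{eq_risks}, and put
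\begin{equation}
W = \max\{a_1,\dots,a_{D-1}\}, \qquad q = p^{W(W+1)}, \qquad C = \min\Big\{ \inf_{b \in \R} \E\big[|b - \cE(X)|\big], 1 \Big\}.
\end{equation}
For $1 \leq n \leq N$ and $t \in \N$, let $\cL^{n,t} \colon \R^{\cP(a)} \times \Omega \to \R$ and $\cG^{n,t} \colon \R^{\cP(a)} \times \Omega \to \R^{\cP(a)}$ be maps such that $\cL^{n,t}(\theta,\omega)$ depends on $\theta$ only through the function $\cR_a^\theta$, and
$\cG_i^{n,t}(\theta,\omega) = \frac{\partial}{\partial \theta_i} \cL^{n,t}(\theta,\omega)$
whenever this partial derivative exists.
Let $\Theta^{n,t} \colon \Omega \to \R^{\cP(a)}$, $1 \leq n \leq N$, $t \in \N_0$, be random variables with
\begin{equation}
\label{eq_step}
\Theta^{n,t} = \Theta^{n,t-1} - \gamma_t \cG^{n,t}(\Theta^{n,t-1}), \qquad t \in \N.
\end{equation}
Suppose that the $N\cP(a)$ entries of $\Theta^{1,0},\dots,\Theta^{N,0}$ are independent and that each is strictly negative with probability at least $p$.
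Finally, let $\mathbf{k}$ be a random variable with values in $\{1,\dots,N\} \times \N_0$, and put $\cV = \E[\min\{\fL_a(\Theta^{\mathbf{k}}),1\}]$.
\end{setting}

The last expectation makes sense because $\mathbf{k}$ takes countably many values and $\fL_a$ is continuous by dominated convergence.


\section{Main results}
\label{sec_main}

In this section, we prove the quantitative non-convergence theorem and then derive its qualitative form.

\begin{theorem}
\label{thm_main}
Assume Setting~\ref{setting}, and let $\kappa \in (0,1)$ be such that
\begin{equation}
\label{eq_hyp}
q(D-2) \geq \lvert\log q\rvert \qquad \text{and} \qquad N(1-q)^{D-3} \leq \lvert\log \kappa\rvert.
\end{equation}
Then $\cV \geq \kappa C$.
\end{theorem}

\begin{proof}
Call a layer $j \in \{2,\dots,D-1\}$ \emph{negative} if all entries of $w_j$ and $b_j$ are strictly negative.
Since $h_{j-1} \geq 0$ in \eqref{eq_net}, such a layer has $h_j = 0$, so the realization is a constant determined by the later layers alone.
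A small change in an entry of this layer keeps it negative and hence changes no empirical risk.
The corresponding partial derivatives thus exist and vanish, and the step \eqref{eq_step} leaves the layer as it is.
So, on the event $G$ that each of the $N$ initializations has a negative layer, all iterates have constant realizations.
This gives $\cV \geq C\,\Pm(G)$.

Each of the $D-2$ layers in question has at most $W(W+1)$ entries and so starts negative with probability at least $q$.
By independence and the first condition in \eqref{eq_hyp}, a given initialization has no negative layer with probability at most
\begin{equation}
\label{eq_one}
s := (1-q)^{D-2} \leq e^{-q(D-2)} \leq q.
\end{equation}
The odds therefore satisfy $s/(1-s) \leq s/(1-q) = (1-q)^{D-3}$.
By independence and the second condition,
\begin{equation}
\label{eq_two}
\Pm(G) \geq (1-s)^N = \Big(1 + \frac{s}{1-s}\Big)^{-N} \geq e^{-N(1-q)^{D-3}} \geq \kappa. \qedhere
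\end{equation}
\end{proof}

Let us check that this is the full statement of \cite[Theorem 5.3]{CJR}.
That theorem concerns the least squares risks \eqref{eq_risks} for a fixed batch size, with bounded data and any continuous $\clip$.
For each $l \in \N_0$, one is given an architecture $a^l$ of depth $D_l$ and maximal hidden width $W_l$, together with $N_l$ i.i.d.\ initializations whose entries are independent and strictly negative with probability at least $p$.
For each $T \in \N_0$, a random index selects an iterate $\Phi_{l,T}$ from the $N_l$ trajectories.
The hypotheses are
\begin{equation}
D_l \geq \lvert\log p\rvert \, W_l(W_l+1) \, p^{-W_l(W_l+1)} + 2,
\qquad
N_l \leq \lvert\log \kappa\rvert \big(1 - p^{W_l(W_l+1)}\big)^{3-D_l}.
\end{equation}
They force $D_l \geq 3$ and are exactly \eqref{eq_hyp}.
So Theorem~\ref{thm_main} applies to every pair $(l,T)$ and yields the assertion of \cite{CJR}, namely
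\begin{equation}
\liminf_{l \to \infty} \inf_{T \in \N_0} \E\big[\min\{\fL_{a^l}(\Phi_{l,T}),1\}\big] \geq \kappa \min\Big\{ \inf_{b \in \R} \E\big[|b - \cE(X)|\big], 1 \Big\}.
\end{equation}

For the uniform distribution on $[-c,c]^{\cP(a)}$ one can take $p = 1/2$.
Hence the next statement contains \cite[Corollary 5.4]{CJR} and, in particular, \eqref{eq_nonconv}.

\begin{corollary}
\label{cor_main}
For all $a \in A_d$ of depth at least $3$, $M,N \in \N$, and $T \in \N_0$, let $\cV_{a,M,N,T}$ be the value of $\cV$ in an instance of Setting~\ref{setting} with architecture $a$ and $N$ trajectories.
Suppose that $X$, $\cE$, and $p$ are the same in all these instances and that $\cE(X)$ is not a.s.\ constant.
Then
\begin{equation}
\inf_{N \in \N} \; \limsup_{a \to \infty} \; \inf_{M \in \N,\, T \in \N_0} \cV_{a,M,N,T} \geq C > 0.
\end{equation}
\end{corollary}

\begin{proof}
Given $N$, $\kappa$, and $W$, the architecture $a = (d,W,\dots,W,1)$ satisfies \eqref{eq_hyp} once its depth $D$ is large enough, and then $\cV_{a,M,N,T} \geq \kappa C$ for all $M$ and $T$.
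Choose such a $D \geq W$, let $W \to \infty$, and then let $\kappa \uparrow 1$.
To see that $C > 0$, take an independent copy $X'$ of $X$ and note that $2\,\E[|b - \cE(X)|] \geq \E[|\cE(X) - \cE(X')|] > 0$ for all $b \in \R$.
\end{proof}

One might hope that an event other than $G$ leads to a better bound, and thus to an easier computation.
The following example shows that, in the generality of Theorem~\ref{thm_main}, there is no such room.

\begin{proposition}
\label{prop_sharp}
For all $p \in (0,1)$, $D \geq 3$, and $N \in \N$, there is an instance of Setting~\ref{setting} with $W = 1$ and least squares risks in which $C = 1/2$ and $\cV = C\,[1-(1-q)^{D-2}]^N$.
\end{proposition}

\begin{proof}
Take $a = (1,\dots,1)$ and $\gamma_t = 0$.
Let $X$ be uniform on the two points $x_0 = -2$ and $x_1 = -1-\sqrt{2}$, let $\cE(x_i) = i$, and let $Y = \cE(X)$.
Initialize $w_1 = b_1 = w_D = b_D = -1$, so that $h_1 \in \{1,\sqrt{2}\}$ at these points.
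Let all other entries independently equal $-\varepsilon$ with probability $p$ and $1$ otherwise.

A layer $j \in \{2,\dots,D-1\}$ that is not negative applies one of the maps $h \mapsto h+1$, $h \mapsto h-\varepsilon$, $h \mapsto 1-\varepsilon h$, followed by $\rho$.
For $\varepsilon = 0$, these maps send $[1,\infty)$ into itself.
By continuity, we can fix a rational $\varepsilon > 0$ such that, at $x_0$ and $x_1$, the function $\rho$ only receives positive arguments in each of the finitely many possible initializations without a negative layer.
At these two points, each such network agrees with a non-constant affine function with rational coefficients.
Its output is therefore rational at $x_0$ and irrational at $x_1$.
Choose a continuous $\clip \colon \R \to [0,1]$ that is $0$ at these finitely many rational outputs and $1$ at the irrational ones.
Let $\mathbf{k}$ select the first initialization without a negative layer, and put $\mathbf{k} = (1,0)$ if there is none.
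Then the true risk of the output is $0$ outside $G$ and $1/2$ on $G$, and $\Pm(G) = [1-(1-p^2)^{D-2}]^N$.
\end{proof}

Since $q = p^2$ ranges over $(0,1)$, the numerical inequality $(1-s)^N \geq \kappa$ obtained in \eqref{eq_one} and \eqref{eq_two} is itself a special case of Theorem~\ref{thm_main}.
Every proof of the theorem must therefore establish it.
The example is tailored to this purpose and makes no claim about sharpness for the uniform initialization.


\section{Convergence of the SGD method for many random initializations}
\label{sec_conv}

In this section, we complete the proof of Theorem~\ref{thm_intro}.
Following \cite{BJK,JW}, we split the error into an approximation, an optimization, and a generalization part, and we compare the output only with the initializations.
In place of their quantitative estimates, we use two classical facts.
\begin{enumerate}
\item[(a)] The linear span of the functions $x \mapsto \rho(\alpha \cdot x + \beta)$, $\alpha \in \R^d$, $\beta \in \R$, is dense in $C([0,1]^d,\R)$, and hence in $L^2(\Pm_X)$; see \cite[Theorem 1]{LLPS}.
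\item[(b)] If $K$ and $S$ are compact subsets of Euclidean spaces, $f \colon K \times S \to \R$ is continuous, and $Z_1,Z_2,\dots$ are i.i.d.\ in $S$, then $\sup_{\theta \in K} \big| \frac{1}{M} \sum_{j=1}^M f(\theta,Z_j) - \E[f(\theta,Z_1)] \big| \to 0$ a.s.; see \cite[Theorem 2]{Jen}.
\end{enumerate}

\begin{proof}[Proof of \eqref{eq_conv}]
Let $\varepsilon > 0$, and write $Q_a(\theta) = \E[|\clip(\cR_a^\theta(X)) - \cE(X)|^2]$.
This is a continuous function of $\theta$, and $\fL_a^2 \leq Q_a \leq 1$.
By (a), there is a function $g(x) = \sum_{i=1}^r \lambda_i \rho(\alpha_i \cdot x + \beta_i)$ with $\E[|g(X) - \cE(X)|^2] < \varepsilon$.
Choose $k \in \N$ such that all its coefficients lie in $[-2^k,2^k]$, and fix any $a \in A_d$ with $a_1 \geq r$ and $D \geq 2k+2$.

Place the coefficients of $g$, divided by $2^k$, in the first two layers, so that the first entry of $h_2$ is $4^{-k}\rho(g(x))$.
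Pass this entry on through the first neuron of each later layer, with weight $2$ in $2k$ of these layers and weight $1$ in the others.
Set all remaining parameters to zero.
The resulting network $\theta$ lies in $K_a$ and satisfies $\clip \circ \cR_a^\theta = \clip \circ \rho \circ g = \clip \circ g$.
Clipping does not increase the distance to a point of $[0,1]$, so $Q_a(\theta) < \varepsilon$.
By continuity, the set $\{Q_a < \varepsilon\}$ occupies a fraction $\delta > 0$ of the volume of $K_a$.

Since $\cE(X) = \E[Y|X]$, the mean of $\cL_{a,M}^{0,0}(\theta)$ is $Q_a(\theta) + \sigma^2$ for every $\theta$, where $\sigma^2 = \E[|Y - \cE(X)|^2]$.
By (b) and bounded convergence, $\Delta_M = \sup_{K_a} |\cL_{a,M}^{0,0} - Q_a - \sigma^2|$ satisfies $\E[\Delta_M] \to 0$.
Almost surely, the $N$ initializations are among the candidates for $\Phi_{a,M,N,T}$, and hence
$Q_a(\Phi_{a,M,N,T}) \leq \min_{1 \leq n \leq N} Q_a(\Theta_{a,M}^{n,0}) + 2\Delta_M$.
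Jensen's inequality and the independence of the initializations now give
\begin{equation}
\cV_{a,M,N,T}^2 \leq \E\big[Q_a(\Phi_{a,M,N,T})\big] \leq \varepsilon + (1-\delta)^N + 2\,\E[\Delta_M].
\end{equation}
The right-hand side does not depend on $T$ and tends to $\varepsilon$ as $\min\{M,N\} \to \infty$.
Since this holds for all $a$ with $a_1 \geq r$ and $D \geq 2k+2$, and $\varepsilon$ was arbitrary, \eqref{eq_conv} follows.
\end{proof}


\begin{thebibliography}{99}

\bibitem{BJK}
{\sc Beck, C., Jentzen, A., and Kuckuck, B.}
Full error analysis for the training of deep neural networks.
arXiv:1910.00121 (2019).

\bibitem{CJR}
{\sc Cheridito, P., Jentzen, A., and Rossmannek, F.}
Non-convergence of stochastic gradient descent in the training of deep neural networks.
{\em J. Complexity 64} (2021), 101540. arXiv:2006.07075.

\bibitem{DHJ}
{\sc Do, T., Hannibal, S., and Jentzen, A.}
Non-convergence to global minimizers in data driven supervised deep learning: Adam and stochastic gradient descent optimization provably fail to converge to global minimizers in the training of deep neural networks with ReLU activation.
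arXiv:2410.10533 (2024).

\bibitem{DJR}
{\sc Do, T., Jentzen, A., and Riekert, A.}
Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks.
arXiv:2503.01660 (2025).

\bibitem{Jen}
{\sc Jennrich, R.~I.}
Asymptotic properties of non-linear least squares estimators.
{\em Ann. Math. Statist. 40} (1969), 633--643.

\bibitem{JR}
{\sc Jentzen, A., and Riekert, A.}
Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks.
arXiv:2402.05155 (2024).

\bibitem{JW}
{\sc Jentzen, A., and Welti, T.}
Overall error analysis for the training of deep neural networks via stochastic gradient descent with random initialisation.
arXiv:2003.01291 (2020).

\bibitem{LLPS}
{\sc Leshno, M., Lin, V.~Y., Pinkus, A., and Schocken, S.}
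Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
{\em Neural Networks 6} (1993), 861--867.

\bibitem{LSSK}
{\sc Lu, L., Shin, Y., Su, Y., and Karniadakis, G.~E.}
Dying ReLU and initialization: Theory and numerical examples.
arXiv:1903.06733 (2019).

\bibitem{LSK}
{\sc Lu, L., Su, Y., and Karniadakis, G.~E.}
Collapse of deep and narrow neural nets.
arXiv:1808.04947 (2018).

\bibitem{RR}
{\sc Rister, B., and Rubin, D.~L.}
Probabilistic bounds on neuron death in deep rectifier networks.
arXiv:2007.06192 (2020).

\end{thebibliography}

\end{document}
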